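\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{\huge Epidemic Processes over Feedback--Switched Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virus on an undirected time--varying network is known to die out exponentially fast if the snapshots of the network stay uniformly below the spectral threshold. For the mean field model this holds no matter how the snapshots are chosen. We ask whether it holds for the exact $2^n$-state Markov chain when the choice may depend on who is infected, and show that it does not. For every $\gamma<1/2$, slow feedback switching between two networks, both a fixed distance below the threshold, can keep $n^\gamma$ agents infected for time $\exp(n^\gamma)$. For $m$ networks we show that the true threshold is of order $m^{-1/2}$ and locate it within a factor of $e$. Above it the worst-case lifetime is a stretched exponential in $n$. Our upper and lower bounds on its exponent agree as $m\to\infty$, and also as the stability margin tends to zero.
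\end{abstract}

\section{Introduction}

The susceptible-infected-susceptible (SIS) model goes back to Kermack and McKendrick \cite{km}. On a network of $n$ agents it is a Markov chain with $2^n$ states, the contact process of Harris \cite{harris}. It is often studied through its mean field approximation, the $n$-intertwined model of Van Mieghem, {\em et al.} \cite{vm},
\begin{equation}\label{eq:mf}
\dot p_i(t)=(1-p_i(t))\,\beta\sum_{j=1}^n a_{ij}\,p_j(t)-\delta p_i(t),
\end{equation}
where $\beta$ is the infection rate, $\delta$ is the healing rate, and $A=[a_{ij}]$ holds the contact weights. Since $p_i(t)$ is an upper bound on the probability that agent $i$ is infected, stability results for \eqref{eq:mf} carry over to the chain.

In Ganesh, {\em et al.} \cite{gmt}, the chain on a static undirected graph is shown to reach the disease free equilibrium (DFE) in expected time $O(\log n)$ when $\beta\lambda_1(A)/\delta$ stays bounded away from one from below. In Rami, {\em et al.} \cite{rami}, switching among stable mean field models is shown to produce persistence if some convex combination of their linearizations is unstable. This cannot happen for symmetric matrices, because $\lambda_1$ is convex. In Sanatkar, {\em et al.} \cite{sanatkar}, the threshold of a discrete time mean field model under arbitrary switching among undirected graphs is identified with that of the worst graph. In Par\'e, {\em et al.} \cite[Theorem 1]{pare}, the DFE of \eqref{eq:mf} is proved globally exponentially stable for symmetric $A(t)$ satisfying
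\begin{equation}\label{eq:cond}
\sup_{t\ge0}\ \beta\lambda_1(A(t))/\delta\le R<1,
\end{equation}
and a time--varying version of the chain is introduced. The chain has also been studied with rates that react to its state. In Ogura and Preciado \cite{ogura}, agents temporarily cut edges of a fixed graph, and extinction is guaranteed in terms of the spectral radius of that whole graph. In Banerjee, {\em et al.} \cite{banerjee}, an external agent prolongs the epidemic by injecting new infections.

Par\'e, {\em et al.} note that their passage from the chain to \eqref{eq:mf} requires $A(t)$ to be deterministic. The quarantine policies that they go on to discuss, however, select the network according to who is sick. For \eqref{eq:mf} the difference is immaterial, since a feedback law produces some signal $A(t)$ and every signal satisfying \eqref{eq:cond} is covered. For the chain, a feedback law produces a signal that is correlated with the infection. To our knowledge it has not been asked whether \eqref{eq:cond} still forces fast extinction in that case.

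In this paper we answer the question for feedback switching among $m$ undirected networks, each satisfying \eqref{eq:cond}. The contributions are the following.
\begin{enumerate}
\item Condition \eqref{eq:cond} is not sufficient, already for $m=2$. For every $\gamma<1/2$ and every dwell time there is an $R<1$, independent of $n$, for which the lifetime can exceed $\exp(n^\gamma)$.
\item The value of $R$ up to which extinction in time $O(\log n)$ is guaranteed lies in $[4/5,1)$ for $m=2$. For $m\ge5$ it lies between $1/\sqrt{m-1}$ and $e/\sqrt{m-1}$.
\item For $e/\sqrt{m-1}<R<1$ the worst-case lifetime is $\exp(n^{\gamma_n})$, where, as $n\to\infty$,
\[
\frac12-\frac{\log(e/R)}{\log(m-1)}-o(1)\ \le\ \gamma_n\ \le\ \frac12-\frac{\log(1/R)}{\log m}+o(1).
\]
\item For every $R<1$, the expected number of infected agents falls to $O(\sqrt n)$ under any feedback. The persistent state therefore involves a vanishing fraction of the population.
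\end{enumerate}
The proofs borrow several standard devices: linear copositive Lyapunov functions \cite{fv}, the exponential potential from prediction with expert advice \cite{cbl}, sums over all matrix products as used for the joint spectral radius \cite{bn}, and the shift structure of de Bruijn graphs \cite{db}.

Section \ref{sec:model} defines the switched chain. Section \ref{sec:stab} proves the upper bounds, which hold for all networks and all feedback laws. Section \ref{sec:pers} constructs networks on which the virus persists and compares the two sets of bounds. Section \ref{sec:con} lists what is left open.

\subsection{Notation}

We write $\|\cdot\|$ for the 2-norm and the induced matrix norm, and $\lambda_1(A)$ for the largest eigenvalue of a symmetric matrix. If $A$ is also non-negative, then $\|A\|=\lambda_1(A)$. The coordinate vectors are $e_i$, the all-ones vector is $\one$, and $\one_U$ is the indicator vector of a set $U$. For $x\ge0$ we put $|x|=\one^Tx$. Inequalities and maxima of vectors are entrywise. The positive constants $c$ and $C$ may change from line to line and never depend on the size of the network.

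\section{The Switched Virus Model}\label{sec:model}

We measure time in units of $1/\delta$ and absorb $\beta/\delta$ into the weights, so that $\beta=\delta=1$. Throughout, $0<R<1$.

\begin{definition}
An {\em $(m,R)$-family} on $n$ agents is a list $A_1,\dots,A_m$ of symmetric, non-negative $n\times n$ matrices with zero diagonal and $\lambda_1(A_k)\le R$ for all $k$.
\end{definition}

The state is $X(t)\in\{0,1\}^n$, with $X_i(t)=1$ if agent $i$ is infected. While network $k$ is in force, the generator is
\begin{equation}\label{eq:gen}
\mathcal L_kV(x)=\sum_i(1-x_i)(A_kx)_i\,[V(x+e_i)-V(x)]+\sum_ix_i\,[V(x-e_i)-V(x)].
\end{equation}
A {\em policy} selects the network $\sigma(t)$ as a measurable function of $t$ and of the trajectory before time $t$. It has {\em dwell time} $\Delta$ if its switches are at least $\Delta$ apart. By Dynkin's formula, under every policy,
\begin{equation}\label{eq:dynkin}
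\mathcal L_kV\le-aV+a'\ \ \forall k\quad\Longrightarrow\quad E[V(X(t))]\le e^{-at}V(X(0))+a'/a,
\end{equation}
for any $a>0$ and $a'\ge0$.

Let $\tau$ be the time at which $X(t)$ reaches the DFE $x=0$. We study the worst-case lifetime
\[
T_n(m,R)=\sup E[\tau],
\]
where the supremum is over all $(m,R)$-families on $n$ agents, all policies, and all initial states. It is non-decreasing in $m$ and $R$.

If $\sigma$ is deterministic, then $\bar x=E[X]$ satisfies $\dot{\bar x}\le(A_{\sigma(t)}-I)\bar x$. As in \cite{gmt,pare}, this gives $\|\bar x(t)\|\le e^{-(1-R)t}\sqrt n$, and so
\begin{equation}\label{eq:open}
E|X(t)|\le ne^{-(1-R)t},\qquad E[\tau]\le\frac{1+\log n}{1-R}.
\end{equation}

\begin{remark}
With no limit on $m$, feedback defeats \eqref{eq:open} for a simple reason. When $0<j<n$ agents are infected, join each of them to each healthy agent with weight $R/\sqrt{j(n-j)}$. This network has $\lambda_1=R$. The count $|X|$ is then a birth and death chain with rates $R\sqrt{j(n-j)}$ and $j$, and from one infected agent
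\[
E[\tau]=\sum_{j=1}^n\frac{R^{j-1}}{j}\binom{n-1}{j-1}^{1/2}\ge\frac1n(1+R^2)^{(n-1)/2}.
\]
This policy uses exponentially many networks. Our concern is the case where $m$ is fixed and $n$ is large.
\end{remark}

\section{Stability Analysis of the Switched Model}\label{sec:stab}

In this section we bound the number of infected agents and the lifetime, uniformly over families, policies, and initial states.

\subsection{Large Margin Case}

Define $\kappa_m=(m+3)/4$ for $m\le5$, and $\kappa_m=\sqrt{m-1}$ for $m\ge5$.

\begin{theorem}\label{thm:safe}
Suppose $\kappa_mR<1$ and let $\epsilon=(1-\kappa_mR)/2$. Then, for every $(m,R)$-family and every policy, $E|X(t)|\le(n/\epsilon)e^{-\epsilon t}$. Consequently $T_n(m,R)\le(1+\log(n/\epsilon))/\epsilon$.
\end{theorem}

\begin{proof}
For $h\ge0$ let $\Gamma(h)=\max_kA_kh$. Assign each coordinate to one index $k$ attaining this maximum. Let $f_k$ be the restriction of $h$ to the coordinates assigned to $k$, and let $g_k=h-f_k$. For $0<s\le1/2$,
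\begin{align*}
2s\,h^T\Gamma(h)&=\sum_k\left(2s\,f_k^TA_kf_k+2s\,f_k^TA_kg_k\right)\\
&\le\sum_k(f_k+sg_k)^TA_k(f_k+sg_k)\\
&\le R\sum_k\left(\|f_k\|^2+s^2\|g_k\|^2\right)=R\left(1+(m-1)s^2\right)\|h\|^2.
\end{align*}
The first inequality holds because $2s\le1$ and all entries are non-negative. The second holds because $\lambda_1(A_k)\le R$ and $f_k$, $g_k$ have disjoint supports. Taking $s=1/2$ if $m\le5$, and $s=1/\sqrt{m-1}$ otherwise, gives
\begin{equation}\label{eq:kappa}
h^T\Gamma(h)\le\kappa_mR\,\|h\|^2.
\end{equation}

Let $r=1-\epsilon$, $h^{(0)}=0$, and $h^{(l+1)}=\one+\Gamma(h^{(l)})/r$. The sequence is non-decreasing because $\Gamma$ is monotone. By \eqref{eq:kappa},
\[
\|h^{(l)}\|^2\le(h^{(l)})^Th^{(l+1)}\le\sqrt n\,\|h^{(l)}\|+(\kappa_mR/r)\|h^{(l)}\|^2.
\]
Since $1-\kappa_mR/r\ge\epsilon$, the sequence is bounded. Its limit $h$ satisfies $h\ge\one$, $\|h\|\le\sqrt n/\epsilon$, and $A_kh\le rh$ for all $k$. The function $V(x)=h^Tx$ therefore satisfies $|x|\le V(x)\le n/\epsilon$ and $\mathcal L_kV\le-\epsilon V$. The first claim follows from \eqref{eq:dynkin}. The second follows by integrating $Pr[\tau>t]\le\min\{1,E|X(t)|\}$.
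\end{proof}

\subsection{Arbitrary Margin Case}

For larger $R$ we use a Lyapunov function that keeps track of all future switching sequences at once. Fix $r\in[R,1)$ and $K>0$, and let $\eta=(1-r)/4$. For a set $U$ of agents and a word $w=k_1\cdots k_l$ over $\{1,\dots,m\}$ of length $|w|=l\ge0$, define
\[
h_w=r^{-l}A_{k_1}\cdots A_{k_l}\one_U,\qquad U^*=\{i:(h_w)_i>K\text{ for some }w\}.
\]
Thus $U^*$ consists of the agents who could cause many infections in $U$. Note that
\begin{equation}\label{eq:hw}
\|h_w\|\le(R/r)^{|w|}\sqrt{|U|}.
\end{equation}
We also define
\[
F_U(x)=\max\{\one_U^Tx,\ \one_U^TA_1x,\ \dots,\ \one_U^TA_mx\}\le n,
\]
which bounds both the number of infected agents in $U$ and the rate of new infections in $U$. We say that a set of agents is {\em shielded} if their infection terms are deleted from \eqref{eq:gen}. Shielded agents still heal at rate one.

\begin{lemma}\label{lem:soft}
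Suppose no agent of $U^*$ is infected at time $0$, and the shielded set, which may vary with time, always contains $U^*$. Then, under every policy,
\[
E[F_U(X(t))]\le ne^{-2\eta t}+K\eta^{-2}\log(4m).
\]
\end{lemma}

\begin{proof}
Only states $x$ that vanish on $U^*$ are visited. The numbers $\mu_w=\frac12(2m)^{-|w|}$ sum to one over all words. Define
\[
u_w=\frac{\eta}{K}h_w^Tx,\qquad V(x)=\log\sum_w\mu_we^{u_w},\qquad\pi_w=\mu_we^{u_w-V(x)}.
\]
Then $\pi$ is a probability distribution on words, and $0\le V\le\eta n/K$ by \eqref{eq:hw}. For $i\notin U^*$ the numbers $\theta_w=\eta(h_w)_i/K$ lie in $[0,\eta]$, so
\[
V(x\pm e_i)-V(x)=\log\sum_w\pi_we^{\pm\theta_w}\le\sum_w\pi_w(e^{\pm\theta_w}-1)\le(\eta\pm1)\sum_w\pi_w\theta_w.
\]
Insert these bounds into the shielded generator, which we again call $\mathcal L_k$. The resulting infection terms are non-negative, so we may drop the factors $1-x_i$ and extend their sum to all $i$. Since $h_w^TA_kx=r\,h_{kw}^Tx$, we obtain
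\begin{equation}\label{eq:LV}
\mathcal L_kV\le(1+\eta)r\sum_w\pi_wu_{kw}-(1-\eta)\sum_w\pi_wu_w.
\end{equation}
Jensen's inequality and the identity $\mu_w=2m\mu_{kw}$ give
\begin{align*}
\sum_w\pi_w(u_{kw}-u_w)&\le\log\sum_w\mu_we^{u_{kw}-V}\le\log(2m),\\
-\sum_w\pi_wu_w&\le\log\sum_w\pi_we^{-u_w}=-V.
\end{align*}
We have $(1+\eta)r\le1$ and $1-\eta-(1+\eta)r\ge2\eta$. Therefore \eqref{eq:LV} implies $\mathcal L_kV\le-2\eta V+\log(2m)$, and as in \eqref{eq:dynkin},
\[
E[V(X(t))]\le\frac{\eta n}{K}e^{-2\eta t}+\frac{\log(2m)}{2\eta}.
\]
Finally, $u_w\le V+\log(4m)$ when $|w|\le1$, so $F_U\le(K/\eta)(V+\log(4m))$. The claim follows since $\eta\le1/4$.
\end{proof}

\begin{corollary}\label{cor:prev}
For every $(m,R)$-family and every policy,
\[
E|X(t)|\le ne^{-(1-R)t/2}+\frac{16\log(4m)}{(1-R)^2}\sqrt n.
\]
\end{corollary}

\begin{proof}
Take $r=R$, $K=\sqrt n$, and $U=\{1,\dots,n\}$. By \eqref{eq:hw} the set $U^*$ is empty, so Lemma \ref{lem:soft} applies without shielding.
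\end{proof}

\begin{theorem}\label{thm:upper}
Suppose $q\ge2$ and $mR^q<1$. Then there is a constant $C=C(m,R,q)$ such that, for all $n\ge2$,
\[
T_n(m,R)\le\exp\left(Cn^{1/2-1/q}\log^3n\right).
\]
\end{theorem}

\begin{proof}
Choose $r\in(R,1)$ with $\chi:=m(R/r)^q<1$, and define $K\ge1$ by $K^q=2n^{q/2-1}/(1-\chi)$. For every set $U$,
\[
K^q|U^*|\le\sum_w\sum_i(h_w)_i^q\le\sum_w\|h_w\|^q\le\frac{|U|^{q/2}}{1-\chi},
\]
where the second inequality uses $q\ge2$ and the third uses \eqref{eq:hw}. Hence $|U^*|\le|U|/2$. Let $U_0=\{1,\dots,n\}$ and $U_{j+1}=U_j^*$. Then $U_J$ is empty for $J=\lfloor\log_2n\rfloor+1$.

We shield these sets in reverse order. Put
\[
t_0=\frac{\log n}{2\eta},\qquad s_j=2(J-j)t_0,\qquad T=s_0+t_0.
\]
Fix a policy and an initial state. Let $\widetilde{Pr}$ and $\widetilde E$ refer to the process that uses the same policy, but in which each $U_j$ is shielded from time $s_j$ onward. A set that has been shielded for time $t_0$ contains an infected agent with probability at most $ne^{-t_0}\le1/n$. In particular,
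\begin{equation}\label{eq:half}
\widetilde{Pr}[X(T)=0]\ge1/2.
\end{equation}
Likewise, for $j<J$, the set $U_j^*=U_{j+1}$ is free of infection at time $s_{j+1}+t_0=s_j-t_0$, except with probability at most $1/n$. When it is, we apply Lemma \ref{lem:soft} conditionally on the history up to that time. When it is not, we use $F_{U_j}\le n$. This gives
\[
\widetilde E[F_{U_j}(X(t))]\le2+K\eta^{-2}\log(4m)\le CK\qquad\forall t\ge s_j.
\]
Let $\Lambda$ be the integral over $[0,T]$ of the total rate of the deleted transitions. At time $t$ this rate is at most $\sum_{j<J:\,s_j\le t}F_{U_j}(X(t))$. Therefore
\[
\widetilde E[\Lambda]\le\Lambda_0:=CJTK=O(K\log^3n).
\]

A trajectory of the shielded process has the same rate at each of its jumps under both laws. The total jump rates differ by the deleted rate. Its likelihood under the original law is thus $e^{-\Lambda}$ times its likelihood under the shielded law. By \eqref{eq:half} and Markov's inequality,
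\[
Pr[\tau\le T]\ge\widetilde E\left[e^{-\Lambda}1_{\{X(T)=0\}}\right]\ge e^{-4\Lambda_0}\,\widetilde{Pr}[X(T)=0,\ \Lambda\le4\Lambda_0]\ge\tfrac14e^{-4\Lambda_0}.
\]
This holds for every policy and initial state, so it holds on each interval $[lT,(l+1)T]$ conditionally on the past. Hence $E[\tau]\le4Te^{4\Lambda_0}$.
\end{proof}

\section{Persistence and Extensions}\label{sec:pers}

In this section we show that stretched exponential lifetimes do occur. The mechanism is the following. Suppose each of $Q$ agents is infected independently with probability $Q^{\alpha-1}$, where $0<\alpha<1/2$. The vector of probabilities has the small norm $Q^{\alpha-1/2}$. With high probability, however, some agent is infected, and a policy that sees this agent can start again from a vector of norm one. Observation thus restores the norm that \eqref{eq:cond} dissipates. To exploit this with only $m$ networks, we need a way to carry the infection from any one of $Q$ places to a common destination.

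\subsection{From Routing to Persistence}

\begin{definition}\label{def:router}
Let $b\ge2$ be an integer, $\rho,\phi\in(0,1)$, and $\Delta>0$. An {\em $(m,\rho,b,\phi)$-router} with dwell time $\Delta$ consists of the following, for every depth $s\ge1$:
\begin{enumerate}
\item a finite set $S$ of sites, which contains the vertices of the rooted complete $b$-ary tree of depth $s$;
\item symmetric, non-negative matrices $G_1,\dots,G_m$ indexed by $S$, possibly with non-zero diagonals, such that $\lambda_1(G_k)\le\rho$;
\item for each tree vertex $v$ with parent $v'$, a deterministic signal $\sigma_v$ of duration $t_v$, made of constant pieces of length at least $\Delta$, such that the solution of
\begin{equation}\label{eq:lin}
\dot z=(G_{\sigma_v(t)}-I)z,\qquad z(0)=e_v,
\end{equation}
satisfies $z_{v'}(t_v)\ge\phi$.
\end{enumerate}
The ratio $|S|/b^s$, the durations $t_v$, and the row sums of the $G_k$ must be bounded uniformly in $s$.
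\end{definition}

Fix a router with $\rho<R$ and $\phi>b^{-1/2}$. Fix also $\psi\in(b^{-1/2},\phi)$ and an integer $D\ge2$. Constants in this subsection may depend on these choices but not on $s$. Let $\Sigma$ be the set of leaves of the tree, and put
\[
Q=|\Sigma|=b^s,\qquad\epsilon=\frac{R-\rho}{2},\qquad\alpha=\frac12-\frac{\log(1/\psi)}{\log b}>0,
\]
so that $\psi^s\sqrt Q=Q^\alpha$.

\subsubsection{The Networks}

There is one agent, called a {\em hub}, for each string in $\Sigma^D$. For each $y\in\Sigma^{D-1}$ and $v\in S$ there is a {\em group} $(y,v)$ of $Q$ further agents. The groups with a common $y$ form {\em channel} $y$. The network $A_k$ has three kinds of undirected edges:
\begin{enumerate}
\item weight $(G_k)_{uv}/Q$ between distinct agents of the groups $(y,u)$ and $(y,v)$, where $u=v$ is allowed;
\item weight $\epsilon/\sqrt Q$ between the hub $ay$ and each agent of the group $(y,a)$, for $a\in\Sigma$;
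\item weight $\epsilon/Q$ between the hub $ya'$ and each agent of the group $(y,\mathrm{root})$, for $a'\in\Sigma$.
\end{enumerate}
The matrix of the first kind is entrywise at most a direct sum of copies of $G_k\otimes\one\one^T/Q$, so its norm is at most $\rho$. The edges of the second kind form disjoint stars with $Q$ leaves. Those of the third kind form disjoint copies of the complete bipartite graph $K_{Q,Q}$. Each of these two matrices has norm $\epsilon$. Therefore $A_1,\dots,A_m$ is an $(m,R)$-family. It has at most $C_0Q^{D+1}$ agents, for a constant $C_0$.

\begin{lemma}\label{lem:step}
Consider one channel in isolation, driven by $\sigma_v$. Suppose that initially exactly $j$ agents are infected, all in group $v$, where $1\le j\le\sqrt Q$. Then, except with probability at most $C/j$, group $v'$ has at least $\psi j$ infected agents at time $t_v$.
\end{lemma}

\begin{proof}
Let $Z_u(t)$ count the infected agents in group $u$, and write $G=G_{\sigma_v(t)}$. The count $Z_u$ increases at rate $(1-Z_u/Q)(GZ)_u$ and decreases at rate $Z_u$. Since the row sums are bounded, $|Z|$ is dominated by a linear pure birth process with bounded rate per individual. As $t_v$ is bounded, $E|Z(t)|\le Cj$ and $E[|Z(t)|^2]\le Cj^2$ on $[0,t_v]$.

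Let $\Phi$ be the transition matrix of \eqref{eq:lin} and let $g(t)=\Phi(t_v,t)^Te_{v'}$. Its entries lie in $[0,1]$, because $G$ is non-negative and $G-I$ is negative definite. Since $\dot g=-(G-I)g$, Dynkin's formula for $g^TZ$ gives
\[
Z_{v'}(t_v)=j\,g_v(0)-Y+M,\qquad Y=\frac1Q\int_0^{t_v}\sum_ug_uZ_u(GZ)_u\,dt,
\]
where $M$ is the final value of a martingale started at zero. By Definition \ref{def:router}, $g_v(0)\ge\phi$. Moreover,
\[
E[Y]\le\frac1Q\int_0^{t_v}E[|Z|^2]\,dt\le C,\qquad E[M^2]\le\int_0^{t_v}E\big[|GZ|+|Z|\big]\,dt\le Cj.
\]
If $Z_{v'}(t_v)<\psi j$, then $Y$ or $|M|$ exceeds $(\phi-\psi)j/2$. The claim follows from the inequalities of Markov and Chebyshev.
\end{proof}

\subsubsection{One Round}

For $a\in\Sigma$, let $a=v_0,v_1,\dots,v_s$ be the path from $a$ to the root. The {\em round with address $a$} is the deterministic signal with the following three phases: hold $A_1$ for time $\Delta$; apply $\sigma_{v_0},\dots,\sigma_{v_{s-1}}$ in order; hold $A_1$ for time $\Delta$.

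Within a round we use the graphical construction of the chain \cite{liggett}. Each agent carries a Poisson process of healing marks of rate one. Each ordered pair carries a Poisson process of infection arrows whose rate is the current weight. These processes are independent. Discarding arrows or infections can only shrink the later infected set.

\begin{lemma}\label{lem:round}
There are constants $p_0,c_0>0$ such that the following holds for all large $s$. Suppose the hubs $ay$, $y\in\mathcal Y$, are infected at the start of a round with address $a$. Then there are independent events $\mathcal E_y$, $y\in\mathcal Y$, each of probability at least $p_0$, such that on $\mathcal E_y$ at least $c_0Q^\alpha$ of the hubs $ya'$ are infected at the end of the round. Throughout the round, $|X(t)|$ is at least the number of these events that occur.
\end{lemma}

\begin{proof}
We define $\mathcal E_y$ by one requirement in each phase.

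In the first phase, the hub $ay$ has no healing mark with probability $e^{-\Delta}$. Independently, each agent of group $(y,a)$ receives an arrow from this hub and has no healing mark with probability $e^{-\Delta}(1-e^{-\epsilon\Delta/\sqrt Q})$. The number of such agents is binomial, with mean asymptotic to $\epsilon\Delta e^{-\Delta}\sqrt Q$. We require that the hub has no mark and that there are at least
\[
j_0=\left\lceil\tfrac12\epsilon\Delta e^{-\Delta}\sqrt Q\right\rceil\le\sqrt Q
\]
such agents. This has probability $e^{-\Delta}-o(1)$ as $s\to\infty$.

In the second phase we use only the arrows inside channel $y$. Let $j_l=\lceil\psi^lj_0\rceil$. At the start of $\sigma_{v_l}$, keep exactly $j_l$ infected agents of group $(y,v_l)$ and discard the other infections. We require that they produce at least $j_{l+1}$ infected agents in group $(y,v_{l+1})$ at the end of $\sigma_{v_l}$. Since $j_{l+1}\le\lceil\psi j_l\rceil$ and $j_l\ge j_s\ge cQ^\alpha$, Lemma \ref{lem:step} shows that some step fails with probability at most $Cs/Q^\alpha=o(1)$.

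In the third phase, with probability $1-o(1)$, at least $e^{-\Delta}j_s/2$ of the $j_s$ infected agents kept in the root group have no healing mark. Given this, the $Q$ hubs $ya'$ independently receive an arrow from one of these agents and have no healing mark, each with probability at least
\[
e^{-\Delta}\left(1-\exp\left(-\frac{\epsilon\Delta e^{-\Delta}j_s}{2Q}\right)\right)\ge2c_0Q^{\alpha-1},
\]
for a suitable $c_0>0$. We require that at least $c_0Q^\alpha$ hubs do so, which has conditional probability $1-o(1)$.

Thus $Pr[\mathcal E_y]\ge p_0:=e^{-\Delta}/2$ for large $s$. The event $\mathcal E_y$ involves only channel $y$ and the hub $ay$ in the first phase, only channel $y$ in the second, and only channel $y$ and the hubs $ya'$ in the third. In each phase these sets of agents are disjoint for distinct $y$, which gives independence. On $\mathcal E_y$ the relevant set contains an infected agent at all times, which gives the last claim.
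\end{proof}

\subsubsection{The Policy}

A round deletes the first letter of the selected strings and appends new last letters. We need a property of the set of infected hubs that survives this operation, even though a constant fraction of the channels fail. Call a non-empty set $\mathcal W\subset\Sigma^l$ {\em regular of type} $(d_1,\dots,d_l)$ if, for each $i$, every prefix of length $i-1$ occurring in $\mathcal W$ extends to exactly $d_i$ prefixes of length $i$ occurring in $\mathcal W$.

\begin{lemma}\label{lem:prune}
Let $L,d_1,\dots,d_l$ be positive integers and let $\mathcal W$ be regular of type $(Ld_1,\dots,Ld_l)$. Then every $\mathcal V\subset\mathcal W$ with $|\mathcal V|\ge(l/L)|\mathcal W|$ contains a regular set of type $(d_1,\dots,d_l)$.
\end{lemma}

\begin{proof}
The case $l=1$ is immediate. For $l>1$, call a first letter rich if $\mathcal V$ contains a fraction at least $(l-1)/L$ of the strings of $\mathcal W$ that begin with it. If fewer than $d_1$ letters were rich, then $|\mathcal V|/|\mathcal W|<1/L+(l-1)/L$, contrary to the hypothesis. Choose $d_1$ rich letters and apply the induction hypothesis to the continuations of each.
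\end{proof}

\begin{theorem}\label{thm:router}
Suppose there is an $(m,\rho,b,\phi)$-router with dwell time $\Delta$. Let $\rho<R<1$ and
\[
0<\gamma<\frac12-\frac{\log(1/\phi)}{\log b}.
\]
Then for all large $n$ there are an $(m,R)$-family on $n$ agents and a policy with dwell time $\Delta$ such that, from $X(0)=\one$,
\begin{equation}\label{eq:persist}
Pr\left[\,|X(t)|\ge n^\gamma\text{ for all }t\le e^{n^\gamma}\right]\ge1-e^{-n^\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\psi$ and $D$ so that $\gamma<\alpha(D-1)/(D+1)$. Take the largest $s$ with $C_0Q^{D+1}\le n$, so that $Q\ge cn^{1/(D+1)}$. Build the networks above and add isolated agents to bring the total to $n$. Define
\[
L=\lceil2D/p_0\rceil,\qquad d_i=L^i\lfloor c_0Q^\alpha/L^D\rfloor,\quad i=1,\dots,D.
\]
Then $d_{i+1}=Ld_i$, and $cQ^\alpha\le d_i\le c_0Q^\alpha\le Q$ for large $n$. Call a state {\em good} if its infected hubs include a regular set $\mathcal W$ of type $(d_1,\dots,d_D)$. The state $\one$ is good.

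The policy runs one round after another. If the state at the start of a round is good, it picks such a set $\mathcal W$ by a fixed rule, and uses as address the first letter $a$ of one of its strings. Otherwise it uses an arbitrary address.

Suppose a round starts in a good state. The set $\mathcal Y=\{y:ay\in\mathcal W\}$ is regular of type $(d_2,\dots,d_D)=(Ld_1,\dots,Ld_{D-1})$, and its size is
\begin{equation}\label{eq:N}
N=d_2\cdots d_D\ge c\,n^{\alpha(D-1)/(D+1)}.
\end{equation}
Let $\mathcal V$ be the set of $y\in\mathcal Y$ for which $\mathcal E_y$ occurs. By Lemma \ref{lem:round} and the Chernoff bound, $|\mathcal V|\ge p_0N/2$ except with conditional probability at most $e^{-p_0N/8}$. In that case $|X(t)|\ge p_0N/2$ throughout the round. Also, since $p_0/2\ge(D-1)/L$, Lemma \ref{lem:prune} provides a regular subset of $\mathcal V$ of type $(d_1,\dots,d_{D-1})$. For each $y$ in this subset, at least $d_D$ of the hubs $ya'$ are infected at the end of the round. Keeping exactly $d_D$ of them for each $y$ gives a regular set of type $(d_1,\dots,d_D)$, so the round ends in a good state.

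At most $1+e^{n^\gamma}/\Delta$ rounds start by time $e^{n^\gamma}$. The probability that one of them fails is at most $(1+e^{n^\gamma}/\Delta)e^{-p_0N/8}$. By \eqref{eq:N}, $N/n^\gamma\to\infty$, and \eqref{eq:persist} follows.
\end{proof}

\subsection{Many Networks Case}

\begin{theorem}\label{thm:many}
Suppose $m\ge3$ and $0<\gamma<\frac12-\frac{\log(e/R)}{\log(m-1)}$. Then for all large $n$ there are an $(m,R)$-family and a policy with dwell time $1$ for which \eqref{eq:persist} holds.
\end{theorem}

\begin{proof}
Let $b=m-1$. The tree has maximum degree at most $m$, so its edges can be colored with $m$ colors such that adjacent edges differ. Let $S$ be its vertex set, and let $G_k$ be $\rho$ times the adjacency matrix of the matching of color $k$. Let $\sigma_v$ hold the color of the edge $vv'$ for one unit of time. Then \eqref{eq:lin} gives $z_{v'}(1)=e^{-1}\sinh\rho\ge\rho/e$. This is an $(m,\rho,m-1,\rho/e)$-router, and Theorem \ref{thm:router} applies once $\rho<R$ is close enough to $R$.
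\end{proof}

\subsection{Two Networks Case}

With only two networks we cannot give each color its own matrix. Instead, the color is encoded in the ratio of the times spent in the two networks.

\begin{lemma}\label{lem:two}
For every integer $b\ge2$ and every $\Delta>0$, there is a $\rho<1$ for which a $(2,\rho,b,1/4)$-router with dwell time $\Delta$ exists.
\end{lemma}

\begin{proof}
Color the edges of the tree with $1,\dots,b+1$ so that adjacent edges differ. Let $S$ consist of the tree vertices and one midpoint for each edge, so $|S|\le4b^s$. Each edge now has a lower half, at the child, and an upper half, at the parent. Let $\xi=(2b+2)^{-1/2}$. For a half-edge $f$ joining a tree vertex $u$ to a midpoint $o$, let $j(f)$ be its color and
\[
P_f=(\xi e_u-e_o)(\xi e_u-e_o)^T.
\]
Each $P_f$ is positive semidefinite with non-positive off-diagonal entries. Since $(\xi z_u-z_o)^2\le2\xi^2z_u^2+2z_o^2$, we have $\|\sum_fP_f\|\le4$. For parameters $\nu>1$ and $\omega>0$, define
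\[
H_1=\omega\sum_{f\text{ lower}}\nu^{-2j(f)}P_f,\qquad H_2=\omega\sum_{f\text{ upper}}\nu^{2j(f)}P_f.
\]
We will choose $\nu$, an integer $J$, $\omega$, and $\rho$, in this order, and all independently of $s$.

Fix a vertex $v$ and let $k$ be the color of $vv'$. Put $t_1=\nu^{1+2k}/\omega$, $t_2=\nu^{1-2k}/\omega$, and $H=t_1H_1+t_2H_2$. In $H$, the lower and upper halves of an edge of color $j$ have the coefficients
\[
\nu^{1+2(k-j)}\qquad\text{and}\qquad\nu^{1+2(j-k)}.
\]
Call a half-edge fast if its coefficient is at least $\nu$. All other coefficients are at most $1/\nu$. An edge of color $k$ has two fast halves, and every other edge has exactly one. Let $\bar H$ be the part of $H$ coming from the fast half-edges. Both matrices are positive semidefinite, so the variation of constants formula gives
\begin{equation}\label{eq:slow}
\|e^{-H}-e^{-\bar H}\|\le\|H-\bar H\|\le4/\nu.
\end{equation}

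The matrix $\bar H$ is block diagonal, with one block for each connected component of the graph of fast half-edges. No other edge at $v$ or $v'$ has color $k$. Hence the component of $v$ consists of $v$, $v'$, and at most $2b+1$ midpoints. The kernel of its block is spanned by the vector $\zeta$ that equals $1$ at $v$ and $v'$ and equals $\xi$ at the midpoints. The $(v',v)$ entry of the orthogonal projection onto this kernel is $1/\|\zeta\|^2>1/3$.

In the semidefinite order, this block is at least $\nu\sum P_f$, where the sum is over the fast half-edges of the component. That sum has the same kernel and, up to relabeling, takes finitely many values for a given $b$. So the non-zero eigenvalues of the block are at least $c_b\nu$, where $c_b>0$ depends only on $b$. With \eqref{eq:slow},
\[
(e^{-H})_{v'v}\ge\frac13-e^{-c_b\nu}-\frac4\nu.
\]
Fix $\nu$ so that the right hand side is at least $0.32$.

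The norms of $t_1H_1$ and $t_2H_2$ are at most $4\nu^{2b+1}$, whatever $s$, $v$, and $\omega$ are. The error in the Lie product formula with $J$ factors is at most $C/J$, with $C$ depending only on this bound. We can therefore fix $J$ so that
\[
\Pi=\left(e^{-t_2H_2/J}e^{-t_1H_1/J}\right)^J\quad\text{satisfies}\quad\Pi_{v'v}\ge0.3.
\]
Next fix $\omega$ so small that $4\omega\nu^{2b+2}\le1$ and $t_1/J,\,t_2/J\ge\Delta$ for every color $k$. Then $\|H_i\|\le1$, so the matrices
\[
G_i=\rho(I-H_i),\qquad i=1,2,
\]
are symmetric and non-negative, with $\lambda_1(G_i)\le\rho$. Each row has at most $b+2$ non-zero entries, so the row sums are bounded.

Let $\sigma_v$ hold network $1$ for time $t_1/(J\rho)$, then network $2$ for time $t_2/(J\rho)$, and do so $J$ times in all. Since $G_i-I=-(1-\rho)I-\rho H_i$, the transition matrix of \eqref{eq:lin} is
\[
e^{-(1-\rho)(t_1+t_2)/\rho}\,\Pi.
\]
For $\rho$ close enough to one, the scalar factor is at least $5/6$ for every color. Then $z_{v'}(t_v)\ge1/4$.
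\end{proof}

\begin{theorem}\label{thm:two}
For every $0<\gamma<1/2$ and every $\Delta>0$ there is an $R<1$ with the following property. For all large $n$, there are a $(2,R)$-family and a policy with dwell time $\Delta$ for which \eqref{eq:persist} holds.
\end{theorem}

\begin{proof}
Choose $b$ with $\log4/\log b<1/2-\gamma$. Take $\rho$ from Lemma \ref{lem:two} and apply Theorem \ref{thm:router} with $R=(1+\rho)/2$.
\end{proof}

\begin{remark}
The exponent $1/2$ cannot be increased, either for the number of infected agents (Corollary \ref{cor:prev}) or for the lifetime (Theorem \ref{thm:upper}). Theorem \ref{thm:upper} also shows that $R$ must tend to one as $\gamma\to1/2$.
\end{remark}

\subsection{Thresholds and Lifetimes}

We now combine the bounds. Define the feedback threshold
\[
R_c(m)=\sup\{R<1:\ T_n(m,R)=O(\log n)\}.
\]

\begin{corollary}
We have $R_c(1)=1$ and $4/5\le R_c(2)<1$. For all $m\ge5$,
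\[
\frac{1}{\sqrt{m-1}}\le R_c(m)\le\frac{e}{\sqrt{m-1}}.
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:safe}. The bound $R_c(2)<1$ follows from Theorem \ref{thm:two} and monotonicity in $R$. The last bound is trivial if $e/\sqrt{m-1}\ge1$, and otherwise follows from Theorem \ref{thm:many}.
\end{proof}

Let $\underline\gamma(m,R)$ and $\overline\gamma(m,R)$ be the lower and upper limits of $\log\log T_n(m,R)/\log n$ as $n\to\infty$.

\begin{corollary}
If $e/\sqrt{m-1}<R<1$, then
\[
\frac12-\frac{\log(e/R)}{\log(m-1)}\le\underline\gamma(m,R)\le\overline\gamma(m,R)\le\frac12-\frac{\log(1/R)}{\log m}.
\]
In particular, for $0<\theta<1/2$ and $R=m^{-\theta}$, both exponents tend to $1/2-\theta$ as $m\to\infty$. For each fixed $m\ge2$, both exponents are smaller than $1/2$ for every $R<1$, and both tend to $1/2$ as $R\to1$.
\end{corollary}

\begin{proof}
For $m\ge2$ the condition $mR^q<1$ says that $1/q<\log(1/R)/\log m$. So Theorem \ref{thm:upper} gives $\overline\gamma\le\max\{0,\frac12-\log(1/R)/\log m\}$ for every $R<1$. The lower bounds follow from Theorems \ref{thm:many} and \ref{thm:two} and from monotonicity in $m$ and $R$.
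\end{proof}

\begin{remark}
The signal produced by the policy is harmless in itself. If it is recorded and applied to a second, independent population, that population satisfies \eqref{eq:open}. If it is fed into \eqref{eq:mf}, then $\|p(t)\|\le e^{-(1-R)t}\sqrt n$ along every realization. Thus the $n$-intertwined model predicts eradication in time $O(\log n)$ while the chain satisfies \eqref{eq:persist}, and the mean field model is no longer an upper bound. Little information is needed for this. The policy looks at the state once per round, that is, once every $\Theta(\log n)$ units of time, and extracts an address of $O(\log n)$ bits.
\end{remark}

\section{Conclusion}\label{sec:con}

We have shown that the spectral condition \eqref{eq:cond}, which guarantees fast eradication on every undirected network that varies independently of the epidemic, fails for the exact chain under feedback, even with two networks and slow switching. A guarantee that covers all feedback laws among $m$ networks requires a spectral bound of order $m^{-1/2}$, and a bound of that order suffices. For larger $R<1$ the virus can persist for a stretched exponential time, although the expected number of infected agents is $O(\sqrt n)$.

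Several questions remain open. We have not determined $R_c(2)$, and our upper bound on it is extremely close to one. We have not closed the factor $e$ for large $m$. The networks of Section \ref{sec:pers} are weighted and built for the purpose, and the policy is adversarial. It would be useful to know whether the same persistence can arise from a policy that sees only the number of cases, or from one that always selects the network with the smallest current infection rate.

\end{document}
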